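# Calibration by Constraint: Sequential Coherent Generalized Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent generalized variational inference (CGVI) replaces the learning rate of a Gibbs posterior with a tolerance on the divergence from the prior. We ask what CGVI learns when it is applied one observation at a time, each posterior serving as the next prior, and whether a fixed sequence of tolerances can make its credible sets correct. We answer both questions for the Kullback–Leibler divergence and the Gaussian location payoff in $\mathbb R^d$. The posteriors concentrate at the geometric median of the data. For spherically symmetric noise, a calibrating sequence exists if and only if $d\ge3$, and a nonincreasing sequence $\varepsilon_n$ is then calibrating if and only if $n\varepsilon_n\to(d-2)/2$. This rule involves neither the scale nor the tails of the noise, and it requires no moments. Without symmetry, the same constant calibrates a weighted average of the variances. In dimension one, a constant tolerance produces an error of exact order $(\log n)^{-2}$, even for a correct model. We conclude by extending the calibration result to concave payoffs and general priors when the data arrive in large batches.

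## 1 Introduction

Given a payoff $m(\theta,y)$, data $y_1,\dots,y_N$ and a prior $\Pi$, generalized Bayesian methods report the measure proportional to $\exp(w\sum_n m(\theta,y_n))\,\Pi(\mathrm d\theta)$ (Bissiri et al., 2016; Knoblauch et al., 2022). The learning rate $w$ sets the width of the credible sets, and the right value depends on the unknown law of the data. Javeed, Kouri and Surowiec (2023) proposed instead to maximize the expected payoff over a divergence ball around $\Pi$. In this problem, called CGVI, the learning rate comes from a Lagrange multiplier, but the radius of the ball must still be chosen.

In this paper, we study the recursion
$$
P_0=\Pi,\qquad P_n=\operatorname*{arg\,max}_P\,\{\mathbb E_P[m(\cdot,Y_n)]\mid D_{\rm KL}(P\|P_{n-1})\le\varepsilon_n\}, \tag{1}
$$
where $\{\varepsilon_n\}$ is a deterministic sequence of positive numbers, which we call a *schedule*. For Gibbs posteriors, sequential and one-shot updating agree. For CGVI they do not. Each step of (1) evaluates a coherent risk measure, so it is unchanged when $m(\cdot,y)$ is multiplied by a positive number, even one that depends on $y$. The recursion therefore cannot be told the size of the noise. It is natural to ask whether it can learn that size by itself.

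For the payoff $m(\theta,y)=-\frac12|y-\theta|^2$ on $\mathbb R^d$, we show that it can, but only in dimension three or higher. Under any spherically symmetric noise with a bounded density, the schedule
$$
\varepsilon_n=\frac{d-2}{2n} \tag{2}
$$
gives credible sets with asymptotically exact frequentist coverage. Up to asymptotic equivalence, no other nonincreasing schedule does so. When $d\le2$, no schedule does so at all (Theorem 6). No deterministic tolerance achieves this for one-shot CGVI, in any dimension (Remark 8).

There is a large literature on calibrating the learning rate. Holmes and Walker (2017) match an expected information gain, which is the idea closest to ours. Lyddon et al. (2019) match a trace of the sandwich matrix, and Syring and Martin (2019) tune bootstrap coverage. Recent methods use a weighted Fisher divergence (Onizuka, 2026) or the infinitesimal jackknife (Tanaka, 2026), while Frazier et al. (2023) rebuild the loss around an estimated score covariance. All of these estimate a feature of the sampling law. In contrast, (2) is fixed before any data are seen, and it remains valid for Cauchy noise.

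Updates of the form (1) are used in policy search and stochastic optimization (Peters et al., 2010; Abdolmaleki et al., 2015). Duran-Martin et al. (2024) obtain robust filters by prescribing residual-dependent likelihood weights. In (1), the constraint generates the weights. They turn out to be those of Weiszfeld (1937), so the posterior mean is a recursive estimator of the geometric median. Cardot et al. (2013) analyze such estimators with prescribed step sizes. Here the step size is tied to the posterior's own standard deviation, and this feedback produces the thresholds in $d$. We know of no earlier analysis of it.

Section 2 collects the assumptions and the tools that we cite. Section 3 identifies the limit of (1) and its rate of convergence. Section 4 classifies the calibrating schedules, and Section 5 treats general concave payoffs. The proof of the one-dimensional rate is in the appendix.

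## 2 Background

In this section, we fix the setting and state three results from martingale theory.

### 2.1 Notation and Problem Assumptions

Except in Section 5, we take $m(\theta,y)=-\frac12|y-\theta|^2$ and $\Pi=\mathcal N(\theta_0,s_0^{-2}I)$. The data $Y_n$ are iid copies of a random vector $Y\in\mathbb R^d$ with a bounded density $f$. The geometric median $\theta^\star$ minimizes the convex, coercive function
$$
G(\theta)\triangleq\mathbb E[|Y-\theta|-|Y|].
$$
It is unique when $d\ge2$, and we assume uniqueness when $d=1$. We set
$$
\delta_n\triangleq\sqrt{2\varepsilon_n},\qquad S_n\triangleq\sum_{j\le n}\delta_j,\qquad U\triangleq\frac{Y-\theta^\star}{|Y-\theta^\star|}.
$$
For $d\ge2$, we also define
$$
\nu(\theta)\triangleq\mathbb E[|Y-\theta|^{-1}],\quad \nu\triangleq\nu(\theta^\star),\quad \Sigma\triangleq\mathbb E[UU^\top],\quad B\triangleq\nu^{-1}\,\mathbb E\Big[\frac{UU^\top}{|Y-\theta^\star|}\Big].
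$$
Both matrices have trace one. We call the noise *spherical* if $f$ is invariant under orthogonal maps about $\theta^\star$ and, when $d=1$, is Lipschitz with $f(\theta^\star)>0$. In that case $\Sigma=B=I/d$ for $d\ge 2$.

We write $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$, $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{n-1}]$ and $\Delta x_n=x_n-x_{n-1}$. The recursion is equivariant under translations and dilations, so in proofs we take $\theta^\star=0$ and $s_0\ge3$. For a bounded schedule, the constants $c$ and $C$ may depend on $d$, $f$ and $\sup_n\delta_n$, but not on the prior.

### 2.2 Tools from Stochastic Approximation

**(T1)** (Robbins and Siegmund, 1971). Let $V_n\ge0$ be adapted and $a_n,b_n\ge0$ predictable, with $\mathbb E_nV_n\le V_{n-1}+a_n-b_n$. Then $V_n$ converges and $\sum b_n<\infty$ a.s. on $\{\sum a_n<\infty\}$.

**(T2)** (Chow, 1965). For martingale differences $D_n$ and $p\in[1,2]$, the series $\sum D_n$ converges a.s. on $\{\sum\mathbb E_n|D_n|^p<\infty\}$.

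**(T3)** (Fabian, 1968, Th. 2.2). Let
$$x_n=(I-n^{-1}\Gamma_n)x_{n-1}+n^{-1}\varphi_nD_n+n^{-3/2}t_n,$$
with predictable matrices $\Gamma_n\to\Gamma$, scalars $\varphi_n\to\varphi$ and vectors $t_n\to0$ a.s. Let $D_n$ be uniformly bounded martingale differences with $\mathbb E_n[D_nD_n^\top]\to\Sigma$ a.s. If $A=\Gamma-\frac12I$ is symmetric positive definite, then $\sqrt n\,x_n\Rightarrow\mathcal N(0,V)$, where $AV+VA=\varphi^2\Sigma$.

## 3 Sequential CGVI as Median Estimation

In this section, we solve each step of (1) and then pass to the large data limit.

### 3.1 Form of the Posteriors

**Proposition 1 (Gaussian Recursion).** *We have $P_n=\mathcal N(\theta_n,s_n^{-2}I)$, where*
$$
\theta_n=\theta_{n-1}+\kappa_nr_n,\qquad s_n^2=\frac{s_{n-1}^2}{1-\kappa_n},\qquad r_n\triangleq Y_n-\theta_{n-1},
$$
*and $\kappa_n$ is the unique root in $(0,1)$ of*
$$
d\,\ell(\kappa)+\kappa^2s_{n-1}^2|r_n|^2=\delta_n^2,\qquad \ell(\kappa)\triangleq-\log(1-\kappa)-\kappa. \tag{3}
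$$

*Proof.* Let $M$ be a payoff that is bounded above, and let $Q_w\propto e^{wM}Q$ with $w>0$. Whenever $D_{\rm KL}(P\|Q)<\infty$,
$$
w\,\mathbb E_P[M]=\log\mathbb E_Q[e^{wM}]+D_{\rm KL}(P\|Q)-D_{\rm KL}(P\|Q_w).
$$
Hence, if $D_{\rm KL}(Q_w\|Q)=\varepsilon$, then $Q_w$ is the unique CGVI solution. For $Q=P_{n-1}$ and $M=m(\cdot,Y_n)$, the measure $Q_w$ is the stated Gaussian with $\kappa=w/(s_{n-1}^2+w)$. Twice its divergence from $Q$ is the left side of (3), which increases from $0$ to $\infty$. ∎

We define $\gamma_n\triangleq\delta_n/s_{n-1}$ and $k_n\triangleq\kappa_n/\gamma_n$, so that $\Delta\theta_n=\gamma_nk_nr_n$. When discussing step $n$, we abbreviate $\theta=\theta_{n-1}$ and $s=s_{n-1}$, drop the other indices, and put $\rho=|r|$ and $u=r/\rho$.

**Lemma 2 (One-Step Estimates).** *Let the schedule be bounded and $s_0\ge3$.*

1. *We have $k=(\rho^2+q/s^2)^{-1/2}$ with $\frac12\le q\le C$. Moreover, $\kappa\le\min\{1-c,\sqrt2\delta\}$, $|kr|\le1$ and $|kr-u|\le\min\{1,C(s\rho)^{-2}\}$.*
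2. *The gradient $\nabla G$ is Lipschitz and $\mathbb E_nk\le C\log s$. The bias $\beta\triangleq\mathbb E_n[kr]+\nabla G(\theta)$ satisfies $|\beta|\le\mathbb E_n|kr-u|\le C/s$.*
3. *If $d\ge2$, then $\mathbb E_n|kr-u|\le Cs^{-3/2}$, $\mathbb E_nk^{3/2}\le C$ and $|\mathbb E_nk-\nu(\theta)|\le Cs^{-1/2}$. The functions $\nu(\cdot)$ and $\nabla^2G$ are $\frac12$-Hölder, and $\nabla^2G(\theta^\star)=\nu(I-B)$.*
4. *For every compact set $K$ and every $\alpha>0$,*
$$
\mathbb E\sum_n\gamma_ns_{n-1}^{-\alpha}\mathbb 1_K(\theta_{n-1})\le C_{K,\alpha}\,s_0^{-\alpha}. \tag{4}
$$

*Proof.* By (3), $d\,\ell(\kappa)\le\delta^2$, so $\kappa$ stays away from $1$. Property 1 is then (3) with $q=d\,\ell(\kappa)/\kappa^2$.

We have $\nabla G(\theta)=-\mathbb E_nu$. For $d=1$, this gives $G''=2f$, and Property 2 follows by integrating the bounds in Property 1 against the bounded density.

For $d\ge2$, the moment $\mathbb E|Y-\theta|^{-3/2}$ is bounded uniformly in $\theta$. The three estimates in Property 3 follow from
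$$k\le\rho^{-1},\qquad |kr-u|\le C(s\rho)^{-3/2},\qquad \rho^{-1}-k\le Cs^{-1/2}\rho^{-3/2}.$$
Uniform integrability of $\rho^{-1}$ gives the bounded Hessian $\nabla^2G(\theta)=\mathbb E_n[(I-uu^\top)/\rho]$, so Property 2 holds here too. Any kernel $g$ that is smooth away from $0$ and homogeneous of degree $-1$ satisfies
$$|g(r+h)-g(r)|\le C|h|^{1/2}(|r|^{-3/2}+|r+h|^{-3/2}),$$
as one sees by treating $|h|\le|r|/2$ and $|h|>|r|/2$ separately. This gives the Hölder continuity.

Finally, $s^{-\alpha}-s_n^{-\alpha}\ge c_\alpha\gamma ks^{-\alpha}$, and $\mathbb E_nk\ge c_K$ when $\theta\in K$. Taking expectations and summing proves (4). ∎

The learning rate at step $n$ is $\kappa_ns_n^2\approx\delta_ns_{n-1}/|r_n|$. Weights inversely proportional to the residual turn least squares into least distances, which explains the next result.

### 3.2 Asymptotic Consistency

If $S_n$ and hence the schedule are bounded, then so is $s_n$, because $\Delta\log s_n\le C\delta_n$. The posteriors then fail to concentrate. For bounded schedules, this is the only obstruction.

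**Theorem 3 (Concentration at the Median).** *Let the schedule be bounded and $S_n\to\infty$. Almost surely,*
$$\theta_n\to\theta^\star,\qquad \sum_n\gamma_n=\infty,\qquad \frac{\log s_n}{\log S_n}\to1.$$
*If $d\ge2$, then $s_n/S_n\to\nu/2$ a.s.*

*Proof.* Put $\omega=\sup_{|h|\le\gamma}|\nabla G(\theta+h)-\nabla G(\theta)|$. Since $|\Delta\theta_n|\le\gamma$ and $|\nabla G|\le1$,
$$
\mathbb E_n[\Delta G(\theta_n)]\le-\gamma|\nabla G(\theta)|^2+\gamma(|\beta|+\omega).
$$
Lemma 2 gives $|\beta|+\omega\le C/s$. We also have $|\beta|+\omega\le C\,\mathbb E_n\min\{1,\rho^{-1}\}$. This tends to $0$ as $|\theta|\to\infty$, whereas $|\nabla G(\theta)|\to1$. Hence there is a compact set $K$ such that
$$
\mathbb E_n[\Delta G(\theta_n)]\le-\tfrac12\gamma|\nabla G(\theta)|^2+C\gamma s^{-1}\mathbb 1_K(\theta).
$$
By (4) and (T1), $G(\theta_n)$ converges and $\sum\gamma_n|\nabla G(\theta_{n-1})|^2<\infty$. In particular, $\{\theta_n\}$ is a.s. bounded, so (4) yields
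$$
\sum_n\delta_ns_{n-1}^{-1-\alpha}<\infty\quad\text{a.s. for every }\alpha>0. \tag{5}
$$
As $s_n$ increases, $S_ns_n^{-1-\alpha}$ is bounded. Thus $s_n\to\infty$ and $\liminf\log s_n/\log S_n\ge1$.

For $0<p<1$, we have $\mathbb E_n[\Delta s_n^p]\le C\delta s^{p-1}\log s\le C_p\delta$, and so $\mathbb E s_n^p\le s_0^p+C_pS_n$. Apply Markov's inequality and the Borel–Cantelli lemma at the first indices where $S_n\ge2^j$. Monotonicity then gives $\limsup\log s_n/\log S_n\le1/p$.

Next, $\mathbb E_n[\Delta\log\log s_n]\le C\gamma$. Since $s_n\to\infty$, (T1) forces $\sum\gamma_n=\infty$. Therefore $\nabla G(\theta_n)\to0$ along a subsequence. The limit of $G(\theta_n)$ is then $\min G$, and $\theta_n\to\theta^\star$.

Let $d\ge2$ and write $\Delta s_n=\delta_n\eta_n$, where $\eta=\frac k2(1+O(\kappa))$. Since $k\kappa\le\gamma^{1/2}k^{3/2}$, Lemma 2 gives $\mathbb E_n\eta\to\nu/2$ and $\mathbb E_n\eta^{3/2}\le C$. Moreover, $\sum(\delta_n/S_n)^{3/2}<\infty$. The last claim follows from (T2) and Kronecker's lemma. ∎

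### 3.3 Rates of Convergence

**Theorem 4 (Asymptotic Normality).** *Let $d\ge2$ and $\varepsilon_n\sim\bar\varepsilon\,n^{-a}$, with $\bar\varepsilon>0$ and $0\le a\le1$. If $A\triangleq(2-a)(I-B)-\frac12I$ is positive definite, then*
$$
\sqrt n(\theta_n-\theta^\star)\Rightarrow\mathcal N(0,V),\qquad AV+VA=(2-a)^2\nu^{-2}\Sigma.
$$

*Proof.* Theorem 3 gives $\varphi_n\triangleq n\gamma_n\to(2-a)/\nu$. The recursion for $\theta_n$ has the form in (T3), with
$$
D_n=k_nr_n-\mathbb E_n[k_nr_n],\qquad \Gamma_n=\varphi_n\int_0^1\nabla^2G(t\theta_{n-1})\,\mathrm dt,\qquad t_n=\sqrt n\,\varphi_n\beta_n.
$$
By Lemma 2, $\Gamma_n\to(2-a)(I-B)$, $|D_n|\le2$ and $\mathbb E_n[D_nD_n^\top]\to\Sigma$. Finally, $t_n=O(n^{1/2}S_n^{-3/2})=O(n^{-1/4})$ a.s. ∎

In dimension one, $\mathbb E|Y-\theta^\star|^{-1}$ is infinite. Observations that land near the posterior mean add so much precision that the steps shrink too quickly.

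**Theorem 5 (Exact Rate in Dimension One).** *Let $d=1$, let the noise be spherical, and let the schedule be bounded with $S_n\to\infty$. Then*
$$
(\log S_n)^2(\theta_n-\theta^\star)\to Z\quad\text{a.s.}
$$
*for a finite random variable $Z$. There is a prior for which $\Pr(Z\ne0)>0$. If the schedule is nonincreasing, then $Z\neq0$ a.s. for every prior.*

The proof is in the appendix. With a constant tolerance, the error is of exact order $(\log n)^{-2}$, while the posterior standard deviation is $n^{-1+o(1)}$.

## 4 Calibration and the Choice of Tolerance

In this section, we study the standardized error
$$\xi_n\triangleq s_n(\theta_n-\theta^\star).$$
For a given $f$, we call a schedule *calibrated* if $\xi_n\Rightarrow\zeta\sim\mathcal N(0,I)$ for every prior $\mathcal N(\theta_0,s_0^{-2}I)$. By the Cramér–Wold theorem, this holds exactly when every one-sided credible interval for every linear functional of $\theta$ attains its nominal coverage in the limit. Credible balls then do so as well.

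### 4.1 The Calibrating Schedules

**Theorem 6 (Calibration).** *Fix any spherical noise density $f$.*

1. *If $d\ge3$ and $n\varepsilon_n\to(d-2)/2$, then the schedule is calibrated.*
2. *If $d\ge3$, then every calibrated nonincreasing schedule satisfies $n\varepsilon_n\to(d-2)/2$.*
3. *If $d\le2$, then no schedule is calibrated.*

The threshold comes from two competing effects. Moving the mean contracts $\xi_n$ at rate $\nu\gamma_n(1-1/d)$, and gaining precision dilates it at rate $\nu\gamma_n/2$. The next lemma makes this precise. We set $\mathcal T_\delta F(x)\triangleq\mathbb E F(x+\delta U)-F(x)$.

**Lemma 7 (Drift of the Standardized Error).** *Let $d\ge2$, let the noise be spherical, and let the schedule be bounded. For $F\in C_c^\infty(\mathbb R^d)$ and $\xi=\xi_{n-1}$,*
$$
\mathbb E_n[\Delta F(\xi_n)]=\mathcal T_\delta F(\xi)-\frac{d-2}{d}\,\frac{\nu\gamma}{2}\,\xi\cdot\nabla F(\xi)+O\big(\gamma\delta+\gamma s^{-1/2}\big)\mathbb 1_{\{|\xi|\le R\}}. \tag{6}
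$$
*Here $R$ and the implied constant depend on $F$, but not on $n$ or on a prior with $s_0\ge3$.*

*Proof.* We have $\xi_n=(1-\kappa)^{-1/2}(\xi+\delta kr)$, so $|\xi_n|\ge|\xi|-\delta$. For large $R$, every term in (6) therefore vanishes when $|\xi|>R$.

Otherwise $|\theta|\le R/s$. With $U=Y_n/|Y_n|$,
$$
J\triangleq\xi_n-\xi-\delta U=\tfrac12\kappa\xi+\delta(kr-U)+O(\kappa\delta).
$$
Since $|u-U|\le2|\theta|/|Y_n|$, Lemma 2 gives $|J|=O(\delta)$ and $\mathbb E_n|J|=O(\gamma)$. It also gives
$$
\mathbb E_nk=\nu+O(s^{-1/2}),\qquad \mathbb E_n[kr]=-\nu(1-1/d)\theta+O(s^{-3/2}).
$$
Using $\mathbb EU=0$ and $\delta\theta=\gamma\xi$, we obtain
$$\mathbb E_nJ=\nu\gamma\Big(\frac1d-\frac12\Big)\xi+O(\gamma\delta+\gamma s^{-1/2}).$$
To conclude, take expectations in $F(\xi_n)=F(\xi+\delta U)+\nabla F(\xi)\cdot J+O(\delta|J|)$. ∎

*Proof of Theorem 6.* **Sufficiency.** Suppose $n\varepsilon_n\to\bar\varepsilon>0$ and $B\prec\frac12I$. Theorem 3 gives $s_n^2/n\to2\bar\varepsilon\nu^2$. By Theorem 4 with $a=1$,
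$$
\xi_n\Rightarrow\mathcal N(0,W),\qquad(\tfrac12I-B)W+W(\tfrac12I-B)=2\bar\varepsilon\,\Sigma. \tag{7}
$$
For spherical noise and $d\ge3$, this gives $W=\frac{2\bar\varepsilon}{d-2}I$, which proves part 1.

**Reductions.** Assume from now on that the schedule is calibrated. Suppose $\delta_n\to\infty$ along a subsequence. The variables
$$\kappa_ns_{n-1}|r_n|=s_{n-1}|\Delta\theta_n|\le|\xi_n|+|\xi_{n-1}|$$
are tight. By (3), $\kappa_n\to1$ and $s_n\to\infty$ in probability along the subsequence. Then
$$\kappa_nY_n=\frac{\xi_n}{s_n}-(1-\kappa_n)\frac{\xi_{n-1}}{s_{n-1}}\to0$$
in probability, which is impossible. Hence the schedule is bounded.

Also, $|\xi_n|\ge s_0|\theta_0|-S_n$. A distant prior therefore shows that $S_n\to\infty$.

If $d=1$, Theorem 5 provides a prior under which $|\xi_n|\to\infty$ with positive probability. This is a contradiction, so we may take $d\ge2$.

**Test functions.** Let $F\in C_c^\infty$ be radial and nonincreasing in $|x|$, with $F(0)=1$. Gaussian integration by parts gives
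$$
c_F\triangleq-\mathbb E[\zeta\cdot\nabla F(\zeta)]=-\mathbb E[\operatorname{tr}\nabla^2F(\zeta)]>0.
$$
Set $\chi(\delta)\triangleq-\delta^{-2}\,\mathbb E[\mathcal T_\delta F(\zeta)]$. This function is continuous. It is positive, because shifting a centered ball strictly lowers its Gaussian measure, and it tends to $c_F/(2d)$ as $\delta\to0$. Thus $\inf_n\chi(\delta_n)>0$.

Since $\mathbb EU=0$, the functions $\delta^{-2}\mathcal T_\delta F$ are uniformly bounded and uniformly Lipschitz. Calibration therefore implies
$$
\mathbb E[\mathcal T_{\delta_n}F(\xi_{n-1})]=-(\chi(\delta_n)+o(1))\,\delta_n^2. \tag{8}
$$

**Dimension two.** The drift term in (6) vanishes. Summing (6) and applying (4), we find
$$
\mathbb EF(\xi_n)\le F(\xi_0)+\sum_{j\le n}\Big(\mathbb E[\mathcal T_{\delta_j}F(\xi_{j-1})]+C_F\,\delta_j^2\,\mathbb E[s_{j-1}^{-1}]\Big)+C_F\,s_0^{-1/2}. \tag{9}
$$
By Theorem 3, $\mathbb E[s_j^{-1}]\to0$. If $Q\triangleq\sum\delta_j^2$ is infinite, then (8) sends the right side of (9) to $-\infty$, although $F\ge0$.

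If $Q<\infty$, dilate $F$ until $\mathbb EF(\zeta)\ge\frac34$ and $|\mathcal T_\delta F|\le\delta^2/(4Q)$. Choose a prior with $F(\xi_0)=0$ and with $s_0$ so large that $C_F(Q/s_0+s_0^{-1/2})\le\frac14$. Then (9) gives $\mathbb EF(\xi_n)\le\frac12$ for all $n$, contradicting calibration. This completes part 3.

**Uniqueness.** Let $d\ge3$, let the schedule be nonincreasing, and put $h_j=\delta_j/S_j$. Theorem 3 gives $\nu\gamma_j/(2h_j)\to1$ a.s. We can therefore choose $\eta_i\downarrow0$ such that
$$
\tau_i\triangleq\inf\{j>i:|\nu\gamma_j/(2h_j)-1|>\eta_i\}
$$
satisfies $\Pr(\tau_i<\infty)\to0$. The event $\{j<\tau_i\}$ belongs to $\mathcal F_{j-1}$. On it, the remainder in (6) at step $j$ is $o(\delta_j^2+h_j)$, uniformly as $i\to\infty$.

Fix $t>0$, and consider pairs $i<n$ with $i\to\infty$ and $S_n/S_i\to e^t$. Because $h_j\to0$, every large index occurs in either position of such a pair, and $\sum_{i<j\le n}h_j\to t$.

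Multiply (6) at step $j$ by $\mathbb 1_{\{j<\tau_i\}}$, sum over $i<j\le n$, and take expectations. The left side equals $\mathbb EF(\xi_n)-\mathbb EF(\xi_i)+o(1)$, which tends to zero. Using (8) and $\xi_j\Rightarrow\zeta$ on the right side, we obtain
$$
\sum_{i<j\le n}(\chi(\delta_j)+o(1))\,\delta_j^2\to\frac{d-2}{d}\,c_F\,t. \tag{10}
$$
In particular, $\sum_{i<j\le n}\delta_j^2$ is bounded. By monotonicity,
$$
\delta_n(S_n-S_i)\le\sum_{i<j\le n}\delta_j^2\le\delta_i(S_n-S_i). \tag{11}
$$
Hence $\delta_n\to0$, and (10) becomes $\sum_{i<j\le n}\delta_j^2\to2(d-2)t$. Inserting this in (11) gives
$$
\limsup_n\delta_nS_n\le\frac{2(d-2)t}{1-e^{-t}},\qquad\liminf_n\delta_nS_n\ge\frac{2(d-2)t}{e^t-1}.
$$
Letting $t\downarrow0$ yields $\delta_nS_n\to2(d-2)$. Thus $\Delta S_n^2\to4(d-2)$, so $S_n^2\sim4(d-2)n$ and $\delta_n^2\sim(d-2)/n$. This proves part 2. ∎

**Remark 8 (One-Shot CGVI).** Sequential updating is essential. Take $\Pi=\mathcal N(0,I)$ and data $\mathcal N(0,\sigma^2I)$. One-shot CGVI is a single step of Proposition 1 applied to the sample mean $\sigma\zeta/\sqrt N$, so
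$$\xi=\kappa(1-\kappa)^{-1/2}\sigma\zeta/\sqrt N.$$
Calibration requires $\kappa\to1$ in probability. Equation (3) then gives $\log(1-\kappa)=-1-2\varepsilon_N/d+o_P(1)$, whatever the value of $\sigma$. Doubling $\sigma$ asymptotically doubles $\xi$, so no deterministic $\varepsilon_N$ works for both $\sigma=1$ and $\sigma=2$.

An isotropic posterior cannot match an anisotropic sampling covariance. Nevertheless, the constant $d-2$ does not depend on symmetry.

**Corollary 9 (Calibration on Average).** *Let $d\ge3$, let $f$ be any bounded density with $B\prec\frac12I$, and use the schedule (2). Then $\xi_n\Rightarrow\mathcal N(0,W)$ and, in an orthonormal eigenbasis of $B$,*
$$
\sum_{i=1}^d\frac{1-2B_{ii}}{d-2}\,W_{ii}=1.
$$
*The weights in this average are positive and sum to one.*

*Proof.* Take the trace in (7) and use $\operatorname{tr}B=\operatorname{tr}\Sigma=1$. ∎

### 4.2 Examples

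**Gaussian noise.** Let $Y\sim\mathcal N(\theta^\star,\sigma^2I)$, so that $\nu=\Gamma(\frac{d-1}2)/(\sqrt2\,\sigma\,\Gamma(\frac d2))$. Under (2), each coordinate of $\sqrt n(\theta_n-\theta^\star)$ has limiting variance $1/((d-2)\nu^2)$. This equals $\frac\pi2\sigma^2$ for $d=3$ and about $1.06\,\sigma^2$ for $d=10$, and it tends to the efficient value $\sigma^2$ as $d\to\infty$.

**Cauchy noise.** For the isotropic Cauchy law with $d\ge3$, the sample mean is inconsistent. The same payoff and the same schedule (2) still give a root-$n$ estimator with exact limiting coverage.

**The Bayesian budget.** In a correct model, the $n$th Bayesian update gains about $d/(2n)$ nats on average (cf. Clarke and Barron, 1990). Javeed et al. (2023) suggest tolerances exceeding the divergence of the Bayesian posterior. In the sequential setting, even matching it is too generous: by (7), $\varepsilon_n=d/(2n)$ understates the variance by the factor $(d-2)/d$.

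**Two unrelated means.** Take unit Gaussian noise and a constant tolerance. If two means are estimated separately, each error has order $(\log n)^{-2}$ by Theorem 5. If they share one constraint, Theorem 4 gives the rate $n^{-1/2}$ with limiting variance $4/\pi$ per coordinate. This gain from pooling, like the constant $d-2$, recalls James and Stein (1961).

## 5 Extension to Concave Payoffs

In this section, we show that (2) applies beyond the location model when the data arrive in large batches. Let the data be iid and let $m(\cdot,y)$ be finite and concave on $\mathbb R^d$. We assume that, for some $\theta^\star$, $H\succ0$ and $\sigma>0$, and for every $h\in\mathbb R^d$,
$$
\Lambda_b(h)\triangleq\sum_{i=1}^b\big[m(\theta^\star+(bH)^{-1/2}h,Y_i)-m(\theta^\star,Y_i)\big]=h\cdot\Psi_b-\tfrac12|h|^2+o_P(1),
$$
where $\Psi_b\Rightarrow\mathcal N(0,\sigma^2I)$. This is the usual local expansion when the score covariance is $\sigma^2$ times the curvature $H$ (Hjort and Pollard, 1993). Under standard regularity conditions, it covers homoscedastic least squares, overdispersed canonical generalized linear models, and quantile regression with iid errors. Neither $H$ nor $\sigma$ is known to the procedure.

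Let $\Pi$ have a bounded density that is continuous and positive at $\theta^\star$. Use a pilot batch of size $b$ to form the Gibbs posterior $P_0^b$, with any fixed learning rate $w_0>0$. Then obtain $P_1^b,P_2^b,\dots$ from (1) and (2), applied to the total payoffs of further batches of size $b$. If a step has no unique maximizer, define it arbitrarily.

**Theorem 10 (Calibration in the Batch Limit).** *Let $d\ge3$ and $v\neq0$. As $b\to\infty$ and then $n\to\infty$, the posterior probability $P_n^b\{\theta:v\cdot\theta\le v\cdot\theta^\star\}$ converges in distribution to the uniform law on $[0,1]$.*

*Proof.* Fix $n$ and work in the coordinate $h$. By the convexity lemma (Hjort and Pollard, 1993), the expansion holds locally uniformly. By Skorokhod's theorem, we may assume that the local payoffs of batches $j=0,\dots,n$ satisfy
$$
\Lambda_{b,j}(h)\to h\cdot X_j-\tfrac12|h|^2
$$
locally uniformly a.s., with $X_j$ iid $\mathcal N(0,\sigma^2I)$. Concavity then gives a random constant $C$ with $\Lambda_{b,j}(h)\le C-|h|$ for all $h$ and all large $b$. The prior density at $\theta^\star+(bH)^{-1/2}h$ is bounded and tends to a positive constant.

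Suppose inductively that $P_{j-1}^b$ is the prior tilted by $\sum_{i<j}w_{b,i}\Lambda_{b,i}$, with $w_{b,i}\to w_i>0$. Let $K_b(w)$ be the divergence from $P_{j-1}^b$ of its tilt by $w\Lambda_{b,j}$. Each $K_b$ is continuous and nondecreasing. By dominated convergence, $K_b$ converges pointwise to its Gaussian counterpart, which increases strictly from $0$ to $\infty$.

Hence $K_b(w)=\varepsilon_j$ has a root $w_{b,j}$ for large $b$, and these roots converge to the Gaussian one. By the proof of Proposition 1, the corresponding tilt is $P_j^b$. This completes the induction.

By Scheffé's lemma, $P_n^b$ converges in total variation to the recursion of Proposition 1 with data $X_1,\dots,X_n$ and prior $\mathcal N(X_0,w_0^{-1}I)$. Condition on $X_0$ and apply Theorem 6. ∎

## 6 Conclusions

Applied sequentially, CGVI estimates a median and infers the scale of the noise from its own multipliers. In dimension three or higher, the tolerance $(d-2)/(2n)$ makes the resulting credible sets correct without estimating a variance. In lower dimensions, no deterministic schedule does so.

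Our classification concerns the Kullback–Leibler divergence, the Gaussian location payoff and isotropic Gaussian priors. For other payoffs and priors, we have proved only sufficiency, and only in an iterated limit. Fixed batch sizes for general payoffs remain open, as do the other $\phi$-divergences of Javeed et al. (2023).

## Appendix A. Proof of Theorem 5

### A.1 Drift Estimates

Write $f_0=f(0)$, $L_n=\log s_n$ and $\Gamma_n=\sum_{j\le n}\gamma_j$. Given $\mathcal F_{n-1}$, the weight $k$ is a function of $\rho$. By symmetry,
$$
\mathbb E_n[kr]=\int_0^\infty\rho k\,[f(\rho+\theta)-f(\rho-\theta)]\,\mathrm d\rho.
$$
Replacing $\rho k$ by $1$ gives $-G'(\theta)$. Since $f$ is Lipschitz, Lemma 2 bounds the resulting error by $C|\theta|/s$. Hence
$$
\mathbb E_n[kr]=-g_n\theta,\qquad g_n=2f_0+O(|\theta|+s^{-1}). \tag{12}
$$
Next, $\int_0^1k\,\mathrm d\rho=\log s+O(1)$. It follows that $\mathbb E_nk=2f(\theta)L+O(1)$, where $L=L_{n-1}$. Also, $\mathbb E_nk^2\le Cs$. Since $\Delta L_n=\kappa/2+O(\kappa^2)$,
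$$
\mathbb E_n[\Delta L_n]=\gamma\,(f(\theta)L+O(1)),\qquad\mathbb E_n[(\Delta L_n)^2]\le C\gamma.
$$
Applying (T1) to $1/L_n$ gives $\sum\mathbb E_n[\Delta L_n]/L_{n-1}^2<\infty$. By Theorem 3, this implies $\sum\gamma_n/L_{n-1}<\infty$ a.s.

The increment $\Delta\log L_n$ has conditional mean $\gamma(f(\theta)+O(1/L))$ and conditional variance $O(\gamma/L^2)$. By (T2),
$$
\log L_n-\sum_{j\le n}\gamma_jf(\theta_{j-1})\quad\text{converges a.s.} \tag{13}
$$

### A.2 Existence of the Limit

Choose $\eta>0$ so small that $|\theta|\le\eta$ and $s\ge1/\eta$ imply
$$
0\le g_n\le3f_0,\qquad\gamma g_n\le\tfrac12,\qquad\operatorname{Var}(kr\mid\mathcal F_{n-1})\ge\tfrac12,
$$
and
$$
(1-\gamma g_n)^{-2}\,\mathbb E_n\sqrt{1-\kappa}\le1-\tfrac14f_0\gamma L. \tag{14}
$$
The last condition can be met because $\mathbb E_n\kappa\ge f_0\gamma L$ for small $\eta$, and $L\ge\log(1/\eta)$.

Condition on $\mathcal F_i$, where $|\theta_i|\le\eta/2$ and $s_i\ge1/\eta$. Let $\tau$ be the first $n>i$ with $|\theta_n|>\eta$, and define
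$$
p_n\triangleq\prod_{i<j\le n}(1-\gamma_jg_j),\qquad M_n\triangleq\theta_{n\wedge\tau}/p_{n\wedge\tau}.
$$
By (12), $M_n$ is a martingale. Its increments are $v_nD_n$, where $v_n=\mathbb 1_{\{n\le\tau\}}\gamma_n/p_n$ and $D_n=k_nr_n-\mathbb E_n[k_nr_n]$.

Put $X_n=1/(s_np_n^2)$. Inequality (14) says that $\mathbb E_n[\Delta X_n]\le-\frac14f_0\gamma LX_{n-1}$ for $n\le\tau$. Thus $\mathbb E\sum_{i<n\le\tau}\gamma_nL_{n-1}X_{n-1}\le C/s_i$. Since $v_n^2\le4\delta_n\gamma_nX_{n-1}$ for $n\le\tau$,
$$
\mathbb E\sum_{n>j}v_n^2\le C\,\frac{\sup_{n>j}\delta_n}{s_iL_i}\qquad(j\ge i). \tag{15}
$$
Hence $M_n\to M_\infty$ a.s. and in $L^2$. As $|\theta_{n\wedge\tau}|\le|M_n|$, Doob's inequality gives $\Pr(\tau<\infty)\le C/s_i$.

By Theorem 3, there is a.s. an index $i$ that meets our conditions and has $\tau=\infty$. On this event, (5) gives $\sum(\gamma_n^2+\gamma_n/s_{n-1})<\infty$, and $\log p_n\sim-2f_0\Gamma_n$. Therefore $\theta_n=O(e^{-f_0\Gamma_n})$ and $\sum\gamma_n|\theta_{n-1}|<\infty$.

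By (12) and (13), both $\log p_n+2f_0\Gamma_n$ and $\log L_n-f_0\Gamma_n$ converge. Thus $L_n^2p_n$ has a positive finite limit, and $L_n^2\theta_n$ converges to some $Z$. On $\{\tau=\infty\}$, we have $Z=0$ exactly when $M_\infty=0$. Theorem 3 allows us to replace $L_n$ by $\log S_n$.

Taking $i=0$, $\theta_0=\eta/2$ and $s_0$ large, (15) and Doob's inequality give $\Pr(Z\ne0)\ge1-C/s_0>0$.

### A.3 Nonvanishing of the Limit

Now let the schedule be nonincreasing. We follow the standard approach to nonconvergence in stochastic approximation (Pemantle, 1990), bounding the conditional probability of $\{Z\neq0\}$ from below.

Fix a small $c_0>0$ and suppose that $s_i$ is large. Let $j$ be the first index with $S_j-S_i\ge c_0s_i/L_i$, and set
$$
\sigma^2\triangleq s_i^{-2}\sum_{i<n\le j}\delta_n^2\ \ge\ \frac{c_0\,\delta_j}{s_iL_i}.
$$
We have $\sum_{i<n\le j}\gamma_n\le2c_0/L_i$. Hence $p_{n\wedge\tau}\ge\frac12$ and $v_n\le2\delta_n/s_i$ for $i<n\le j$. Together with (15), this gives $\mathbb E(M_\infty-M_i)^2\le C\sigma^2$. Azuma's inequality gives $\mathbb E(M_j-M_i)^4\le C\sigma^4$.

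While $s_{n-1}\le2s_i$, we have $\mathbb E_n[\Delta L_n]\le C\delta_nL_i/s_i$. Stopping when $s_n$ first exceeds $2s_i$ and applying Markov's inequality yields $\Pr(s_j>2s_i)\le\frac14$, provided $c_0$ is small enough. Also $\Pr(\tau<\infty)\le\frac14$. With probability at least $\frac12$, we therefore have $v_n\ge\delta_n/(2s_i)$ for all $i<n\le j$. It follows that $\mathbb E(M_j-M_i)^2\ge\sigma^2/16$.

By Hölder's and Jensen's inequalities,
$$\mathbb E|M_\infty-M_i|\ge\mathbb E|M_j-M_i|\ge c\sigma.$$
Since also $\mathbb E|M_\infty|\ge|M_i|$, we obtain
$$
\mathbb E|M_\infty|\ge c(|M_i|+\sigma)\ge c'(\mathbb EM_\infty^2)^{1/2}.
$$
The Cauchy–Schwarz inequality now gives $\Pr(M_\infty\ne0)\ge c'^2$. Hence, almost surely,
$$\Pr(Z\ne0\mid\mathcal F_i)\ge c'^2-C/s_i$$
for all large $i$. By Lévy's zero–one law, $Z\neq0$ a.s. ∎
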